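\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{\bf Beyond nested group testing procedures: optimal continuation of a test history is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best nested procedure for binomial group testing is found by a fast dynamic program, whereas optimization over all procedures has been suspected to be intractable since the work of Du and Ko in 1987. Following them, we suppose that some tests have already been performed and ask for the minimum number of further tests. Every subset may be pooled, and tests are free of error. We prove that the corresponding decision problem is PSPACE-complete, both for the expected number of tests at each fixed rational prevalence and for the worst-case number when the number of positives is given. Even if all earlier pools are pairs, it is PSPACE-hard to distinguish populations of $N$ individuals that can be classified with $N^{1/2+\varepsilon}$ further tests from those that need $N^{1-\varepsilon}$. Approximation within a factor $N^{1/2-\varepsilon}$ is therefore PSPACE-hard. Unless the polynomial hierarchy collapses, PSPACE-hardness fails for every exponent above $1/2$, and nearly optimal continuations do not always have descriptions of polynomial size. The hardness results concern specially constructed histories, and not a population that has yet to be tested.
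\end{abstract}

\noindent{\it Keywords:} Adaptive design; computational complexity; dynamic programming.

\section{Introduction}
\label{se:I}

Group testing classifies the members of a population as positive or negative by testing pools of their samples. A pool is positive exactly when it contains a positive individual. The method goes back to \cite{Dorfman1943}, and \cite{AJS2019} survey its theory and uses. In the binomial model, the $N$ individuals are positive independently with probability $p=1-q$, and the aim is to minimize the expected number of tests. We write $E(N,p)$ for this minimum. In the combinatorial model, exactly $d$ individuals are positive, and the criterion is the number of tests in the worst case. Throughout, tests are free of error and may be applied to any subset.

\cite{U1960} showed that $E(N,p)=N$ for $p\ge(3-\sqrt5)/2$. At lower prevalence, most work has dealt with restricted classes of procedures.

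\medskip
\noindent{\it Nested procedures}\\
The procedures of \cite{Dorfman1943} and \cite{S1957} belong to the nested class of \cite{SG1959}. At each stage of a nested procedure, the unclassified individuals form a binomial set and at most one further set that is known to contain a positive. Two integers describe this state, so dynamic programming (DP) finds the best nested procedure in polynomial time \citep{SG1959,H1976}. \cite{MA2019} compared these procedures and examined their robustness to the value of $p$. They also recalled the conjecture, attributed to \cite{DK1987}, that characterizing an optimal procedure without the nested restriction is intractable. That conjecture is the subject of this article.

\medskip
\noindent{\it Continuation of a test history}\\
Some care is needed to turn the conjecture into a question about complexity. For a fixed $p$ there is only one number $E(N,p)$ for each $N$, so a short table contains the answers for all populations up to a given size. \cite{DK1987} therefore considered problems in which partial information is part of the input. We take the same approach. A {\it history} is a list of pools together with their outcomes, and the {\it continuation problem} asks how many further tests are needed. Its answer is the value function of the unrestricted DP.

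\medskip
\noindent{\it Earlier work on complexity}\\
Working with the worst-case criterion, \cite{DK1987} proved NP-hardness for several problems of this kind. For example, they showed for several models that it is co-NP-complete to recognize whether a set of tests determines the outcome uniquely. \cite{YD1990} treated the models left open in that result. For a welfare objective with a limited budget of tests, \cite{L2026} obtained NP-hardness of optimization and \#P-hardness of evaluating a policy. Outside group testing, constructing an optimal decision tree from an explicit table is NP-hard \citep{HR1976}. PSPACE-hardness is known for search in directed graphs \citep{EKS2016} and for the decision tree depth of a function given by a circuit \citep{LM2025}. In those problems the instance limits the available questions. In ours all $2^N$ pools are available, and the prior is the ordinary binomial one.

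\medskip
We show that the continuation problem is PSPACE-complete in both models. We also identify $1/2$ as the exponent at which approximation ceases to be PSPACE-hard, provided that the polynomial hierarchy does not collapse. We make no hardness claim for $E(N,p)$ itself.

The article is arranged as follows. Section \ref{se:C} defines the problem and states the main results. Section \ref{se:N} concerns nearly optimal procedures. Section \ref{se:R} considers an unknown $p$ and a large surrounding population. The proofs are in Appendices A to E.

\section{Optimal continuation of a test history}
\label{se:C}

\subsection{The expected and the worst-case number of tests}

A {\it configuration} specifies the status of each individual. It is {\it consistent} with a history $\cH$ if it produces all the outcomes in $\cH$. We consider only histories with at least one consistent configuration. A procedure chooses further pools adaptively. Unless stated otherwise, it must classify everyone correctly in every consistent configuration.

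For $0<p<1$, let $E(\cH,p)$ be the minimum expected number of further tests under the binomial distribution conditioned on $\cH$. Let $M(\cH,d)$ be the minimum worst-case number of further tests when it is also known that exactly $d$ individuals are positive. Both are at most $N$. The input to a computation lists the individuals and the history, so its length is at least $N$. To {\it approximate} a quantity $V$ within a factor $\gamma$ is to produce a number in $[V,\gamma V]$.

We use standard complexity classes \citep{AB2009}. PSPACE consists of the problems that can be solved with polynomial memory. It contains the polynomial hierarchy, whose first level is NP. The class BPP consists of the problems solvable in randomized polynomial time. The class MA consists of those whose positive answers have short certificates that can be checked in randomized polynomial time. Both lie in the second level of the hierarchy. If PSPACE is contained in some level, the hierarchy collapses, which is widely believed not to happen.

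\subsection{Hardness of the continuation problem}

The following result shows that it is hard even to recognize whether individual testing of the whole population can be improved substantially.

\begin{result}
\label{res:gap}
Let $0<\varepsilon<1/4$ and $0<U<1$, and let $\cL$ be a language in PSPACE. A deterministic polynomial-time algorithm maps each string $x$ to integers $N$ and $d$ and a history $\cH$ on $N$ individuals. The history consists only of positive pools of size two, and the following hold for all sufficiently long $x$.
\begin{itemize}
\item[(i)] If $x\in\cL$, then $M(\cH,d)\le N^{1/2+\varepsilon}$, and $E(\cH,p)\le N^{1/2+\varepsilon}$ for all $p\in(0,U]$.
\item[(ii)] If $x\notin\cL$, then $M(\cH,d)\ge N^{1-\varepsilon}$, and $E(\cH,p)\ge N^{1-\varepsilon}$ for all $p\in(0,U]$.
\end{itemize}
The lower bound on the expected number of tests also holds for randomized procedures that classify the whole population correctly only with conditional probability at least $1/2$.
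\end{result}

The proof is in Appendix \ref{A:a} and has three steps. First, we divide a secret key into $\Delta$ shares. If $x\in\cL$, a few adaptively chosen shares reveal the key. If $x\notin\cL$, half of the shares reveal almost nothing. Second, we repeat this division along a tree of constant height, which multiplies the gap. Third, we represent keys and shares by individuals, in such a way that a pooled test does little more than guess one key.

\begin{result}
\label{res:complete}
The following problems are PSPACE-complete, even for histories that consist only of positive pairs.
\begin{itemize}
\item[(i)] For any fixed rational $p\in(0,1)$: given $\cH$ and a rational $t$, decide whether $E(\cH,p)\le t$.
\item[(ii)] Given $\cH$, $d$ and $t$, decide whether $M(\cH,d)\le t$.
\end{itemize}
For each $0<\varepsilon<1/2$, it is PSPACE-hard to approximate either quantity within a factor $N^{1/2-\varepsilon}$.
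\end{result}

\begin{proof}
See Appendix \ref{A:b}.
\end{proof}

Part (i) applies to every rational prevalence, including those above Ungar's cut-off point. After overlapping pools have been tested, one negative result can classify many other individuals, so even the order of individual tests matters.

Several ingredients of the proof come from other areas. We start from the interactive proofs of \cite{LFKN1992} and \cite{Sh1992}; see \cite{CFLS1997} for earlier uses of such proofs in the approximation of stochastic problems. Attaching challenges to a random hash of the conversation follows \cite{FS1987} and \cite{BCS2016}. Our shares combine conditional disclosure of secrets \citep{GIKM2000} with the connectivity scheme of Benaloh and Rudich \citep[see][]{B2011}. Reusing a few shares for many records is similar in spirit to the hardness condensation of \cite{R2016}. The graph of positive pairs is a version of the conflict graph of \cite{FGLSS1996}.

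\section{Nearly optimal procedures}
\label{se:N}

\subsection{Concise descriptions}

The optimal nested procedure can be stored as a small table. One might hope that a good general procedure can at least be stored compactly, however long it takes to find. We say that a Boolean circuit {\it describes} a procedure for $\cH$ if it maps each sequence of at most $N$ further outcomes to the next pool or to the final classification.

\begin{result}
\label{res:desc}
Fix a rational $p\in(0,1)$ and $0<\varepsilon<1/2$. Suppose that every history of positive pairs has a procedure that uses at most $N^{1/2-\varepsilon}E(\cH,p)$ tests in expectation and is described by a circuit of size polynomial in $N$. Then $\mathrm{PSPACE}=\mathrm{MA}$. If the circuits can be constructed in polynomial time, then $\mathrm{PSPACE}=\mathrm{BPP}$.
\end{result}

\begin{proof}
See Appendix \ref{A:c}.
\end{proof}

\subsection{A greedy procedure and the exponent $1/2$}

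Consider the following procedure in the binomial model. While some individual is unclassified, test a single unclassified individual whose conditional probability of being negative is at least half the largest such probability. We call this the {\it greedy procedure}. Put
\[
\eta_0(p)=p\log_2\frac1p+q\log_2\frac1q,\qquad
K_p=\frac{1}{\log_2(1/p)}+\frac{q}{\eta_0(p)}.
\]

\begin{result}
\label{res:greedy}
\begin{itemize}
\item[(i)] For every history and every $p\in(0,1)$, the expected number of tests of the greedy procedure is at most
\[
\min\{N,\,32K_pE(\cH,p)^2\}\le (32K_pN)^{1/2}E(\cH,p).
\]
\item[(ii)] Both $M(\cH,d)$ and, for fixed rational $p$, $E(\cH,p)$ can be approximated within a factor $O(N^{1/2})$ in polynomial time with an oracle from a fixed level of the polynomial hierarchy. Hence, for $\varepsilon>0$, approximation within $N^{1/2+\varepsilon}$ is not PSPACE-hard unless the hierarchy collapses.
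\end{itemize}
\end{result}

\begin{proof}
See Appendix \ref{A:d}.
\end{proof}

The greedy procedure needs approximate conditional probabilities. We do not claim that these can be computed in polynomial time.

\section{Robustness of the hardness result}
\label{se:R}

\cite{MA2019} considered designs for which only an upper bound $U$ on $p$ is known. In that spirit, let $E^{*}(\cH,U)$ be the infimum, over procedures, of the supremum over $p\in(0,U]$ of the expected number of further tests.

They also distinguished finite from infinite populations. Let $\cH^{+m}$ be the history $\cH$ in a population enlarged by $m$ untested individuals, who may be pooled freely with the original $N$. The difference $E(\cH^{+m},p)-E(m,p)$ is the additional cost caused by the partly tested group.

\begin{result}
\label{res:robust}
For the histories of Result \ref{res:gap}, the bounds on $E(\cH,p)$ in parts (i) and (ii) also hold for
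\begin{itemize}
\item[(i)] $E^{*}(\cH,U)$;
\item[(ii)] $E(\cH^{+m},p)-E(m,p)$, for all $m\ge0$ and all $p\in(0,U]$.
\end{itemize}
Here $N$ remains the size of the original population.
\end{result}

\begin{proof}
See Appendix \ref{A:e}.
\end{proof}

Thus the additional cost remains hard to approximate when there is an arbitrarily large supply of untested individuals with which to balance the pools.

\section{Summary}

The DP for nested procedures takes polynomial time, while evaluating the DP for unrestricted procedures at an arbitrary state is PSPACE-complete. This holds in the binomial model at each fixed rational prevalence and in the combinatorial model, already for histories of positive pairs. It establishes the suspected intractability in the setting with partial information proposed by \cite{DK1987}. Unless the polynomial hierarchy collapses, $1/2$ is the exact exponent up to which approximation is PSPACE-hard.

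Our histories have very small probability under the binomial model, and we do not assert that an optimal procedure started from an untested population ever reaches them. The results are therefore compatible with the high efficiency of nested procedures from such a start. They apply to any method that promises to continue well from every history. The complexity of continuation after typical outcomes of a given first-stage design is not settled here.

\section*{Appendix}
\appendix

\section{Proof of Result \ref{res:gap}}
\label{A:a}

Let $n$ be the length of $x$. All estimates are for $n$ sufficiently large in terms of $\cL$, $\varepsilon$ and $U$. Circuits have gates with at most two inputs, and a {\it wire} is an input of the circuit or the output of a gate.

\subsection{A game with a linear winning condition}

We use the following form of the theorem of \cite{Sh1992}; see also \citet[Chapter 8]{AB2009}. Every language in PSPACE has a protocol with polynomially many rounds, say $r\ge1$. In each round a prover sends a string and receives a uniformly random string, both of prescribed polynomial length. Acceptance is a polynomial-time function of $x$ and all these strings. If $x\in\cL$, some prover is always accepted. Otherwise every prover is accepted with probability at most $1/2$.

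\begin{lemma}
\label{lem:game}
There is a polynomial $z=z(n)\ge n$ such that a game of the following form can be constructed from $x$ in polynomial time. At step $i=1,\ldots,\ell$, the player chooses $g_i\in\{0,1\}^2$ and then sees an independent uniform string $\rho_i\in\{0,1\}^{b_i}$. At most $r$ of the $b_i$ are nonzero. The player wins if and only if
\[
\sum_{i=1}^{\ell}c_i(g_i,\rho_i)=0\quad\text{in }\mathbb F_2^{a}.
\]
The numbers $\ell$, $a$, $b_i$ and the sizes of circuits for the maps $c_i$ are at most $z$. If $x\in\cL$, some strategy always wins. If $x\notin\cL$, every strategy wins with probability at most $2^{-rn}$.
\end{lemma}

\begin{proof}
Run $rn$ independent copies of the protocol in parallel, and accept if all accept. The number of rounds is still $r$. By backward induction, the optimal acceptance probability is the product of those of the copies. It is therefore $1$ or at most $2^{-rn}$.

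Let the prover send each message, which we may take to be nonempty, one bit per step as the first coordinate of $g_i$. Attach the random reply to the last of these steps. Then add one step for each gate of a NAND circuit that computes acceptance. At this step $g_i$ announces the two inputs of the gate.

Require each announced input to equal its source. The source is a message bit, a random bit, or the NAND of the pair announced for an earlier gate. Require also that the NAND of the pair for the output gate be $1$. Each requirement says that a sum modulo $2$ of terms, each depending on a single step, is zero. These sums define the coordinates of the $c_i$. All requirements hold exactly when the announcements are correct and the protocol accepts.
\end{proof}

\subsection{Dividing a secret into shares}

Fix an integer $h\ge1$, to be chosen below in terms of $\varepsilon$. Let $\Delta$ be the power of two with $z^{2h}\le\Delta<2z^{2h}$. A {\it reader} requests strings from a list one at a time, adaptively and with unlimited computation. Its {\it view} is the sequence of requests and replies.

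\begin{lemma}
\label{lem:share}
There is an absolute constant $\kappa\ge2$, independent of $\cL$ and $h$, with the following property. For any length at most $\Delta$, one can construct in polynomial time a circuit with at most $\Delta^\kappa$ wires that maps a secret string $Z$ of that length, together with uniform random bits, to $\Delta$ nonempty strings, called shares.
\begin{itemize}
\item[(i)] If $x\in\cL$, some reader always recovers $Z$ from at most $z^2$ shares.
\item[(ii)] If $x\notin\cL$ and a reader requests at most $\Delta/2$ shares, then the distributions of its view under any two values of $Z$ have total variation distance at most $3/\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Records.} Form a random directed graph with vertices $(i,u)$, where $0\le i\le\ell$ and $1\le u\le\Delta^3$. Its origin is $o=(0,1)$. For $1\le i\le\ell$, each vertex $(i-1,u)$ has one outgoing edge $e$ for each $g\in\{0,1\}^2$. This edge has head $(i,R_e)$ and carries a string $\rho_e\in\{0,1\}^{b_i}$. All $R_e$ and $\rho_e$ are independent and uniform. Put $c(e)=c_i(g,\rho_e)$. A directed path from $o$ then represents a partial play of the game.

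Suppose first that $Z$ is one bit. For each $w\in\{1,\ldots,\Delta^3\}$, choose independently a uniform vector $\beta_w\in\mathbb F_2^a$ and a function $\varphi_w$ from the vertices to $\mathbb F_2$, uniform subject to
\[
\varphi_w(o)=0,\qquad \varphi_w(\ell,w)=Z.
\]
The {\it record} of $e$ consists of $R_e$, $\rho_e$ and the bits
\begin{equation}
\label{eq:y}
y_{w,e}=\varphi_w(\text{tail of }e)+\varphi_w(\text{head of }e)+\langle\beta_w,c(e)\rangle,
\qquad 1\le w\le\Delta^3 .
\end{equation}
For a longer secret, include such bits for each bit of $Z$, with independent choices of $\beta_w,\varphi_w$ and the same graph.

If $x\in\cL$, follow a winning strategy from $o$, reading the $\ell$ records along the way. The path ends at some vertex $(\ell,w)$, and its vectors $c(e)$ sum to zero. Summing \eqref{eq:y} along the path for this $w$ gives $Z$.

\medskip
{\it Few records reveal little if $x\notin\cL$.} Consider a deterministic reader of at most $\Delta$ distinct records, and fix $Z$. When $e$ is requested, $(R_e,\rho_e)$ is uniform and independent of the preceding view, because no other record depends on it.

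Say that $e$ {\it collides} if its head is an endpoint of an edge read earlier. Each earlier edge has at most one endpoint in the relevant layer. Hence some edge collides with probability at most $\Delta^2/\Delta^3=1/\Delta$. In the absence of collisions, the edges read form a forest in which every vertex has at most one incoming edge. Each component is a tree directed away from its unique source. Moreover, the edges of any directed path were read in their order along that path.

Let $\val(\tau)$ be the optimal probability of winning after a partial play $\tau$. Suppose that no collision has yet occurred when $e$ is requested, and that its tail is reached from $o$ by edges already read. Let $\tau$ be the play along that unique path, and let $g$ be the move of $e$. Call $e$ {\it lucky} if
\[
\val(\tau,g,\rho_e)>\Delta^2\val(\tau).
\]
The conditional mean of the left side is at most $\val(\tau)$. By Markov's inequality, some edge is lucky with probability at most $\Delta\cdot\Delta^{-2}=1/\Delta$.

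Call a view {\it good} if it has no colliding or lucky edge. The view is good with probability at least $1-2/\Delta$. At a step with $b_i=0$ the value cannot increase. Thus, in a good view, a path of edges read from $o$ to the last layer has final value at most $\Delta^{2r}2^{-rn}<1$. Such a play is lost, so its vectors $c(e)$ have a nonzero sum.

We claim that each good view has the same probability under all values of $Z$. Fix a good view, a bit of $Z$ and an index $w$. It is enough to find a vector $\beta'$ and a function $\varphi'$ such that $\varphi'(o)=0$, $\varphi'(\ell,w)=1$, and the right side of \eqref{eq:y}, evaluated at $(\beta',\varphi')$, is zero for every edge read. Indeed, adding such a pair to $(\beta_w,\varphi_w)$ for every $w$ is a bijection that flips this bit of $Z$ and preserves the view. There are two cases.
\begin{itemize}
\item If $(\ell,w)$ and $o$ lie in different components of the forest, take $\beta'=0$ and let $\varphi'$ be the indicator of the component of $(\ell,w)$. Isolated vertices count as components.
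\item Otherwise there is a directed path from $o$ to $(\ell,w)$, and its vectors have a nonzero sum. Choose $\beta'$ to have inner product $1$ with this sum. At a vertex in the component of $o$, let $\varphi'$ be the sum of $\langle\beta',c(e)\rangle$ along the path from $o$. Put $\varphi'=0$ elsewhere.
\end{itemize}
This proves the claim. The views under any two secrets therefore have total variation distance at most $2/\Delta$.

\medskip
{\it Shares.} There are $B=4\ell\Delta^3$ records. Let $k=\lceil\log_2B\rceil+2$. Split each record into $k$ pieces, uniform subject to their sum modulo $2$ being the record. Give each piece an independent uniform owner in $\{1,\ldots,\Delta\}$. Share $j$ contains the entire table of owners and one slot for each piece. The slot holds the piece if its owner is $j$, and zeros otherwise.

Since $z$ and the length of $Z$ are at most $\Delta$, the number and lengths of all these strings are bounded by an absolute power of $\Delta$. They are computed from the inputs by table look-ups, sums, inner products and the circuits for the $c_i$. This gives the size bound $\Delta^\kappa$.

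For (i), the reader learns the owners from one share and then obtains $\ell$ records. It uses at most $1+k\ell\le z^2$ shares, since $k=O(h\log z)$.

For (ii), the probability that some set of $\Delta/2$ owners holds all the pieces of $\Delta$ different records is at most
\[
2^{\Delta}B^{\Delta}2^{-k\Delta}\le2^{-\Delta}\le1/\Delta.
\]
A reader of shares can be simulated exactly by a reader of records. The simulator draws the owners and supplies the requested pieces one at a time. It uses a fresh uniform string for each piece, except for the last undisclosed piece of a record. For that piece it reads the record and solves for the missing summand. Outside the exceptional event for the owners, it reads fewer than $\Delta$ records. Conditioning on its random choices and applying the bound for records gives a total distance of at most $1/\Delta+2/\Delta$.
\end{proof}

\subsection{A tree of keys}

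From now on, let $h=\lceil(\kappa+4)/\varepsilon\rceil$. Take a complete $\Delta$-ary tree of height $h$, with the leaves at height $0$. Give each node $v$ of height $j$ an independent uniform {\it key} $Z_v$ of $(h+j)\log_2\Delta$ bits. The key has $\Delta^{h+j}$ possible values.

For each internal node $v$, let $C_v$ be a separate copy of the circuit of Lemma \ref{lem:share}, with secret $Z_v$ and its own random bits. Assign its $\Delta$ shares to the children of $v$, one to each. Regard all the keys and circuits together as a single circuit with independent uniform input bits.

A {\it box} is a set of wires belonging to a node. Every box of $v$ contains all the bits of $Z_v$ and at most three further wires. The boxes of $v$ are as follows.
\begin{itemize}
\item[(a)] If $v$ is not the root, there is a box containing each bit of the share assigned to $v$.
\item[(b)] If $v$ is internal, there is a box containing each bit of the key of each child.
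\item[(c)] If $v$ is internal, there is a box containing each wire of $C_v$. If this wire is the output of a gate, the box also contains the inputs of that gate and is called its {\it gate box}.
\end{itemize}
Every wire lies in a box, and every gate has exactly one gate box. Each node has at least one and at most $\Delta^{\kappa+1}$ boxes. The total number $s$ of boxes satisfies
\begin{equation}
\label{eq:s}
s\le2\Delta^{h+\kappa+1}.
\end{equation}

Consider a player who repeatedly chooses a node and guesses its key. After a wrong guess the player learns only that it was wrong. After a correct guess the node is {\it hit}, and it and all its descendants become {\it exposed}. The player learns all the wires in the boxes of exposed nodes and makes no further guesses at those nodes.

\begin{lemma}
\label{lem:tree}
Let $x\notin\cL$. For any randomized player, the number $Q$ of guesses satisfies
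\[
P(\text{the root is hit})\le\frac{9\cdot2^h}{\Delta}+\frac{2^{h+1}\,\Ex Q}{\Delta^{2h}}.
\]
\end{lemma}

\begin{proof}
We may assume that no guess is repeated. Let $\pi_v$ be the probability that $v$ is hit, and let $Q_v$ be the number of guesses at $v$. We show that, for $v$ of height $j$,
\begin{equation}
\label{eq:node}
\pi_v\le\frac2\Delta\sum_{w\text{ child of }v}\pi_w+\frac{2\,\Ex Q_v}{\Delta^{h+j}}+\frac9\Delta,
\end{equation}
where the first and last terms are absent for a leaf.

Condition on the player's random choices and on all circuit inputs other than $Z_v$ and the random bits of $C_v$. The wires that remain random occur only in boxes of $v$, of its parent and of its children. In the boxes of a child, they are the bits of that child's share. Thus, until $v$ is exposed, the player is a deterministic strategy that guesses $Z_v$ and reads one share whenever a child is hit.

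Run this strategy with every guess at $v$ declared wrong. Stop when it halts, hits a proper ancestor of $v$, or is about to read more than $\Delta/2$ shares. Stop also if it reaches a situation in which it is undefined. This run is a reader of at most $\Delta/2$ shares, and its view determines a list $F$ of distinct guesses at $v$. Let $J$ be the position of $Z_v$ in $F$, with $J=|F|$ if $Z_v\notin F$.

The true run agrees with this run until $Z_v$ is guessed or this run stops. Hence $Q_v\ge J$. Also, if $v$ is hit, then either $Z_v\in F$ or more than $\Delta/2$ children are hit.

If $Z_v$ were independent of the view, then given $F$ we would have $P(Z_v\in F)=|F|/\Delta^{h+j}$ and $\Ex J\ge|F|/2$. The variable
\[
\mathbf 1\{Z_v\in F\}-2J/\Delta^{h+j}\in[-2,1]
\]
would then have mean at most zero. For a leaf, independence does hold. For an internal node, Lemma \ref{lem:share}(ii) places the joint distribution of $Z_v$ and the view within total variation distance $3/\Delta$ of a product distribution with $Z_v$ uniform. The mean is therefore at most $9/\Delta$. Applying Markov's inequality to the number of children hit and removing the conditioning gives \eqref{eq:node}.

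Let $\bar\pi_j$ be the average of $\pi_v$ over the $\Delta^{h-j}$ nodes of height $j$, and let $Q^{(j)}$ be the number of guesses at that height. Then
\[
\bar\pi_0\le\frac{2\,\Ex Q^{(0)}}{\Delta^{2h}},\qquad
\bar\pi_j\le2\bar\pi_{j-1}+\frac{2\,\Ex Q^{(j)}}{\Delta^{2h}}+\frac9\Delta\quad(1\le j\le h).
\]
Iterating proves the lemma.
\end{proof}

\subsection{The history and its conditional distribution}

A {\it pattern} of a box is an assignment of values to its wires. In a gate box we allow only the assignments that satisfy its gate. Create $\Delta$ individuals for each pattern of each box. The history $\cH$ contains a positive pool for every pair of individuals whose patterns disagree on a common wire. Put $d=N-\Delta s$.

A box at height $j$ has between $\Delta^{h+j}$ and $8\Delta^{h+j}$ patterns. Therefore
\begin{equation}
\label{eq:N}
\Delta^{2h}\le N\le8(h+1)\Delta^{2h+\kappa+2}\le\Delta^{2h+\kappa+3},
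\end{equation}
and the construction takes polynomial time.

We identify a configuration with its set $G$ of negative individuals. For an assignment $\sigma$ of values to all wires, let $A(\sigma)$ be the set of individuals whose patterns agree with $\sigma$. If $\sigma$ violates $f$ gates, then $|A(\sigma)|=\Delta(s-f)$. Call $\sigma$ {\it valid} if $f=0$.

Patterns that agree pairwise have a common extension. Hence $G$ is consistent with $\cH$ if and only if $G\subseteq A(\sigma)$ for some $\sigma$. In particular, the consistent configurations with exactly $d$ positives are the sets $A(\sigma)$ with $\sigma$ valid. Call a consistent $G$ {\it full} if it contains an individual from every box. A full $G$ lies in $A(\sigma)$ for exactly one $\sigma$, and this $\sigma$ is valid.

Let $\mu_p$ be the binomial distribution conditioned on $\cH$. Define a second distribution $\nu_p$ by choosing a uniform valid $\sigma$ and placing each member of $A(\sigma)$ in $G$ independently with probability $q$. The definition of $\nu_p$ also makes sense for $p=0$. Put $\theta=2sU^\Delta$, so that $N\theta\to0$.

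\begin{lemma}
\label{lem:post}
For $0<p\le U$, the total variation distance between $\mu_p$ and $\nu_p$ is at most $\theta$. Under either distribution, $G$ is full with probability at least $1-\theta$.
\end{lemma}

\begin{proof}
For consistent $G$ we have $\mu_p(G)=(q/p)^{|G|}/\Xi$, where $\Xi$ is a normalizing constant. Let $D$ be the number of input bits of the circuit. An assignment $\sigma$ is determined by its inputs and its set of violated gates, and there are at most $s$ gates. Hence
\[
\Xi\le\sum_\sigma\sum_{G\subseteq A(\sigma)}(q/p)^{|G|}
=\sum_\sigma p^{-|A(\sigma)|}\le2^Dp^{-\Delta s}(1+p^\Delta)^s.
\]
For full $G$ we have $\nu_p(G)=2^{-D}p^{\Delta s}(q/p)^{|G|}$, so $\mu_p(G)\ge(1+p^\Delta)^{-s}\nu_p(G)$. Under $\nu_p$, the probability that $G$ is full is $(1-p^\Delta)^s$. Thus
\[
\sum_{G\text{ full}}\min\{\mu_p(G),\nu_p(G)\}\ge\left(\frac{1-p^\Delta}{1+p^\Delta}\right)^s\ge1-2sp^\Delta\ge1-\theta,
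\]
which gives both statements.
\end{proof}

\subsection{The upper bound}
\label{A:up}

Let $x\in\cL$, and suppose first that $G$ is full, with assignment $\sigma$. Testing the $\Delta$ individuals of a pattern one by one finds a negative exactly when the pattern agrees with $\sigma$. The key of a leaf can therefore be found with at most $8\Delta^{h+1}$ tests, by trying all the patterns of one of its boxes. Once $Z_v$ is known, any box of $v$ can be read with at most $8\Delta$ tests.

Find the key of an internal node recursively. Run the reader of Lemma \ref{lem:share}(i). Whenever it requests a share, find the key of the corresponding child and read that child's boxes of type (a). Starting at the root, this recursion visits at most $z^{2h}\le\Delta$ leaves. After the root key is found, read all remaining boxes from the top down, obtaining the keys from the boxes of type (b).

Every box now has a pattern whose members have all been tested, at least one of them with a negative result. The members of its other patterns are positive because of the pairs in $\cH$. So everyone is classified. By \eqref{eq:s}, the number of tests is at most
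\[
8\Delta^{h+2}+8\Delta s\le t_0:=24\Delta^{h+\kappa+2}.
\]

For an arbitrary $G$, follow the same instructions. If an instruction cannot be carried out, or the outcomes have not determined $G$ when the instructions end or $t_0$ tests have been used, test everyone individually. This procedure is always correct and does not depend on $p$. By Lemma \ref{lem:post}, \eqref{eq:N} and the choice of $h$, its expected number of tests is at most
\[
t_0+N\theta\le\Delta^{h+\kappa+3}\le N^{1/2+\varepsilon}.
\]
All consistent configurations with $d$ positives are full, so also $M(\cH,d)\le t_0$. This proves part (i).

\subsection{The lower bound}
\label{A:low}

Let $x\notin\cL$. Consider a procedure, possibly randomized, that is correct with probability at least $1/2$ under $\mu_p$. Let $W$ be the number of its tests that contain a positive individual.

We turn the procedure into a player for Lemma \ref{lem:tree}. Let $\sigma$ be the hidden valid assignment. The player marks each individual independently with probability $q$, and regards as negative the marked members of $A(\sigma)$. The resulting set $G$ has distribution $\nu_p$.

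The player can find the status of an individual with at most one guess. Suppose that the individual belongs to a box of $v$. If $v$ is exposed, the status is already known. Otherwise the player guesses the value that the individual's pattern gives to $Z_v$. A wrong guess shows that the individual is positive. A correct guess reveals all the wires of the box, and hence the status.

To answer a test, the player examines the members of the pool in turn, stops at the first positive, and remembers every status found. No individual costs more than one guess. At most $W$ positive individuals are examined, and there are at most $\Delta s$ negative individuals in all. Finally, if the root has not been hit and the procedure declares a member of a root box negative, the player guesses the root key from one such member. Thus
\[
Q\le\min\{W+\Delta s,\,N\}+1.
\]
Lemma \ref{lem:post} now gives
\[
\Ex_{\nu_p}Q\le\Ex_{\mu_p}W+\Delta s+N\theta+1.
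\]

The root is hit whenever $G$ is full and the classification is correct. Under $\nu_p$ this event has probability at least $1/2-2\theta\ge1/3$. By Lemma \ref{lem:tree}, $\Ex_{\nu_p}Q\ge2^{-h-3}\Delta^{2h}$. Since $h\ge\kappa+4$, we have $\Delta s\le2\Delta^{2h-2}$. Therefore
\begin{equation}
\label{eq:W}
\Ex_{\mu_p}W\ge\Delta^{2h-1}\ge N^{1-\varepsilon}.
\end{equation}
The last inequality follows from \eqref{eq:N} and $(2h+\kappa+3)(1-\varepsilon)\le2h-1$.

In the combinatorial model, use the same simulation with $\nu_0$. This distribution is supported on the consistent configurations with $d$ positives, so no change of distribution is needed. The worst-case number of tests is at least $\Ex_{\nu_0}W\ge N^{1-\varepsilon}$. This completes the proof of Result \ref{res:gap}. \qed

\section{Proof of Result \ref{res:complete}}
\label{A:b}

\begin{proof}
Hardness of the decision problems follows from Result \ref{res:gap} with $\varepsilon=1/8$, $U=p$ and $t=\lfloor N^{3/4}\rfloor$. The finitely many short strings $x$ are handled separately. For approximation, apply Result \ref{res:gap} with $\varepsilon/3$. The two cases then differ by a factor of at least $N^{1/2-2\varepsilon/3}>N^{1/2-\varepsilon}$.

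It remains to prove membership in PSPACE. Since $M(\cH,d)\le N$, the minimax recursion for $M$ needs depth at most $N$. Pools and configurations can be enumerated in polynomial space.

For the binomial model, we first bound the depth of an optimal procedure. Write $p=a/b$ with integers $a$ and $b$. Every consistent configuration has conditional probability at least $b^{-N}$. An optimal procedure is optimal at each state that it reaches, so its expected remaining number of tests is always at most $N$. By repeated use of Markov's inequality, it makes more than $2Nj$ tests with probability at most $2^{-j}$. Hence it never makes more than $k_0=2N(\lceil N\log_2b\rceil+1)$ tests.

Let $w(\cH)$ be the sum of $a^{N-|G|}(b-a)^{|G|}$ over consistent $G$. Put $F_k(\cH)=0$ if at most one configuration is consistent. Otherwise put $F_0(\cH)=\infty$ and
\[
F_k(\cH)=w(\cH)+\min_I\left\{F_{k-1}(\cH,I^{+})+F_{k-1}(\cH,I^{-})\right\},
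\]
where $(\cH,I^{\pm})$ is the history extended by the pool $I$ with the indicated outcome. Then $E(\cH,p)=F_{k_0}(\cH)/w(\cH)$. All finite values are integers no larger than $k_0b^N$, so depth-first evaluation uses polynomial space.
\end{proof}

\section{Proof of Result \ref{res:desc}}
\label{A:c}

\begin{proof}
Let $\cL$ be in PSPACE, and construct $\cH$ by Result \ref{res:gap} with $\varepsilon/4$ and $U=p$. A verifier is given a circuit that is claimed to describe a good procedure. It draws $G$ from $\nu_p$, which can be done in polynomial time with negligible error. It runs the procedure for at most $N^{1-\varepsilon/2}$ tests and accepts if the procedure has then output $G$.

If $x\in\cL$, the assumed procedure uses at most $N^{1-3\varepsilon/4}$ tests in expectation. By Markov's inequality and Lemma \ref{lem:post}, the verifier accepts with probability $1-o(1)$.

If $x\notin\cL$, any procedure stopped after $N^{1-\varepsilon/2}<N^{1-\varepsilon/4}$ tests is correct with probability less than $1/2$ under $\mu_p$, by the last statement of Result \ref{res:gap}. Whatever circuit is supplied, the verifier accepts with probability at most $1/2+o(1)$.

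Repetition amplifies this gap, so $\cL\in\mathrm{MA}$. If the verifier can construct the circuit itself, then $\cL\in\mathrm{BPP}$. Both classes are contained in PSPACE.
\end{proof}

\section{Proof of Result \ref{res:greedy}}
\label{A:d}

\begin{proof}[Proof of part (i)]
Put $V=E(\cH,p)$. Let $G$ now denote the set of negatives among the individuals not classified by $\cH$, and let $\alpha$ be its largest possible size. We may assume that $\alpha\ge1$.

\medskip
{\it A bound on $\alpha$.} The possible sets $G$ form a family closed under taking subsets, with probabilities $(q/p)^{|G|}/\Xi$. In particular, $\Xi\ge(1+q/p)^\alpha=p^{-\alpha}$. The entropy $\eta$ of $G$, in bits, therefore satisfies
\[
\eta=\log_2\Xi-\Ex|G|\log_2(q/p)\ge(\alpha-\Ex|G|)\log_2(1/p).
\]
Given the statuses of all the others, an unclassified individual is either forced to be positive or is negative with probability $q$. The entropy is at least the sum of these conditional entropies, so $\eta\ge\eta_0(p)\,\Ex|G|/q$. The noiseless coding theorem gives $\eta\le V$. Together these inequalities yield $\alpha\le K_pV$.

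\medskip
{\it The length of a phase.} Divide the greedy procedure into phases, each ending at a negative result or at termination. There are at most $\alpha$ phases. We show that the first has expected length at most $32V$, by an argument in the manner of \cite{FLT2004}.

Let $m$ individuals be unclassified. The configuration in which all of them are positive is consistent, and so is each configuration in which exactly one of them is negative. A test distinguishes the first configuration from at most one of these $m$ others. An optimal procedure therefore makes at least $m$ tests on the first configuration. We may assume that each of these pools contains an initially unclassified individual, and we choose such an individual $y_j$ from the $j$th pool. Let $T$ be the number of tests of the optimal procedure. For $\tau<m$, if $y_1,\ldots,y_\tau$ are all positive, then $T>\tau$.

For $0<u<1$, let $\tau(u)\ge1$ be the least integer with $P(T>\tau(u))\le u$. This function is nonincreasing and has integral $V$. Let $r_k$ be the probability that the first $k$ greedy tests are positive. The first phase has expected length $\sum_{k<m}r_k$.

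We claim that at most $4\tau(u)$ indices $k<m$ satisfy $2u<r_k\le4u$. This is clear if $\tau(u)\ge m$. Otherwise $y_1,\ldots,y_{\tau(u)}$ are all positive with probability at most $u$. So for each such $k$ there is a $j$ for which, with probability greater than $u/\tau(u)$, the first $k$ greedy tests are positive and $y_j$ is negative. The greedy choice then gives $r_k-r_{k+1}>u/(2\tau(u))$, which proves the claim. Summing over $u=1/4,1/8,\ldots$ gives
\[
\sum_{k<m}r_k\le16\sum_u u\,\tau(u)\le32\int_0^1\tau(u)\,du=32V.
\]

The same bound holds conditionally at the start of each later phase, with the optimal remaining cost in place of $V$. The expectation of that cost, taken as zero after termination, is at most $V$, because one can ignore the new outcomes and use the original optimal procedure. The expected total is thus at most $32\alpha V\le32K_pV^2$. It is also at most $N$. The minimum of two numbers is at most their geometric mean, which gives the stated inequality.
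\end{proof}

\begin{proof}[Proof of part (ii)]
We use the approximate counting theorem of \cite{St1985} in its relativized form. If membership in a set of strings of polynomial length can be decided in a fixed level of the polynomial hierarchy, then its size can be approximated within a factor $2$ in deterministic polynomial time with an oracle from a higher fixed level.

For $p=a/b$, represent the binomial sample by a uniform element of $\{1,\ldots,b\}^N$. Approximate counting then implements a deterministic version of the greedy procedure. Its expected number of tests is a ratio of two counts. The denominator counts consistent samples. The numerator counts pairs consisting of a consistent sample and the index of a test made on it. A second application of the theorem approximates this ratio within a factor $4$, and part (i) gives the assertion for $E(\cH,p)$.

For $M=M(\cH,d)\ge1$, we use the familiar greedy splitting rule \citep[see][]{A1998}. Suppose that $k\ge2$ configurations remain. Follow the original optimal procedure, always taking an outcome shared by at least half of the surviving ones. After at most $M$ tests, only one survives. Some pool on this path therefore has at least $(k-1)/M\ge k/(2M)$ of the $k$ configurations on each side.

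Choose a pool that maximizes the smaller of the two approximate counts. It has at least $k/(4M)$ configurations on each side. Initially $k\le2^M$, so this rule finishes within $4M^2$ tests. If it has not finished after $N$ tests, switch to individual testing. The worst-case cost is then at most
\[
2\min\{N,4M^2\}\le4N^{1/2}M.
\]
The maximization over pools and the maximization of the cost over configurations each add a bounded number of levels of the hierarchy. This proves the assertion for $M(\cH,d)$.

If approximation within $N^{1/2+\varepsilon}$ were PSPACE-hard, these algorithms would place PSPACE in a fixed level of the hierarchy.
\end{proof}

\section{Proof of Result \ref{res:robust}}
\label{A:e}

\begin{proof}
The procedure in Appendix \ref{A:up} does not depend on $p$, and $E^{*}(\cH,U)\ge E(\cH,U)$. This proves (i).

For (ii), treating the two groups separately gives $E(\cH^{+m},p)\le E(\cH,p)+E(m,p)$, and hence the upper bound.

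For the lower bound, let a procedure for $\cH^{+m}$ make $T$ tests, of which $W$ contain a positive member of the original population. The proof of \eqref{eq:W} applies to this $W$, since the player can generate the statuses of the $m$ added individuals privately. Thus $\Ex W\ge N^{1-\varepsilon}$ when $x\notin\cL$.

Now condition on the statuses of the original individuals. The tests counted by $W$ then have known outcomes and can be omitted. The other tests, restricted to the added individuals, form a correct procedure for a binomial set of size $m$. Hence $\Ex(T-W)\ge E(m,p)$. Adding the two inequalities completes the proof.
\end{proof}

\end{document}
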